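\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{What finitely many terms of Lubkin's series determine about a quantum subsystem's mean entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lubkin's series for the mean entanglement entropy of a random pure state in $\mathbb{C}^m\otimes\mathbb{C}^n$ diverges when $m>2$. Its first $t-1$ terms are shared by every exact state $t$-design, and we ask how far the mean entropy of such a design can be from Page's value. For fixed $t\ge2$ and large dimensions with $m/n\to c\in(0,1]$, we find the exact limiting interval of possible values. When $c=1$, its ends lie asymptotically $8\zeta(3)/t^3$ below and $6\zeta(3)/t^3$ above Page's value for large $t$. When $n-m$ is bounded, we find the largest deviation in each direction up to constant factors, for all $m,t\ge2$. For $m=n$ it has order $t^{-3}$ when $t\le m$, $1/(mt^2)$ when $m\le t\le m^2$, and $m^3/t^4$ when $t\ge m^2$. We also construct gap state designs of every order $t\ge2$, answering a question of Liu, Lloyd, Zhu and Zhu.
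\end{abstract}

\section{Introduction}

This paper follows on from Dyer's study \cite{Dyer} of a series introduced by Lubkin \cite{Lubkin}. Let $|x\rangle$ be a unit vector in $\mathbb{C}^m\otimes\mathbb{C}^n$, where $2\le m\le n$, and let $\hat\rho$ be its reduced density operator on $\mathbb{C}^m$. Lubkin expanded the Haar mean of the entropy $S_{m,n}=-\Tr[\hat\rho\ln\hat\rho]$ as
\begin{equation}
\ln m+\sum_{r=1}^{\infty}\frac{(-m)^r}{r(r+1)}\bigl\langle\Tr[(\hat\rho-\hat{\mathbf 1}/m)^{r+1}]\bigr\rangle .\label{eq:lubkin}
\end{equation}
Dyer proved that this series diverges whenever $m>2$. He also pointed out that, when stopped at $r=1$, it nevertheless comes within $\mathcal O(n^{-2})$ of Page's exact value \cite{Page,Foong,Sen}
\[
\langle S_{m,n}\rangle=\sum_{k=n+1}^{mn}\frac1k-\frac{m-1}{2n}.
\]

Divergence shows only that adding the terms up is a poor way to use them. Here we ask how much information about the entropy they contain. Knowing the terms with $r<t$ is the same as knowing the mean traces $\langle\Tr[\hat\rho^r]\rangle$ for $r\le t$. These are shared by every \emph{$t$-design}, that is, every probability measure on unit vectors under which $(|x\rangle\langle x|)^{\otimes t}$ has exactly its Haar mean. The mean entropies of all $t$-designs fill a closed interval $[S_t^-,S_t^+]$, and we write
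\[
E_t^+=S_t^+-\langle S_{m,n}\rangle,\qquad E_t^-=\langle S_{m,n}\rangle-S_t^- .
\]
No argument that uses only the first $t-1$ terms of (\ref{eq:lubkin}) can exclude any point of this interval.

Our first result, Theorem \ref{thm:fixed}, gives the limit of the interval when $t\ge2$ is fixed and $m,n\to\infty$ with $m/n\to c\in(0,1]$. When $m=n$ it implies that
\begin{equation}
\lim_{m\to\infty}E_t^-\sim\frac{8\zeta(3)}{t^3},\qquad\lim_{m\to\infty}E_t^+\sim\frac{6\zeta(3)}{t^3}\qquad(t\to\infty).\label{eq:zeta}
\end{equation}
Our main result, Theorem \ref{thm:main}, lets $t$ and $m$ vary independently. With $\alpha=n-m$, it states that for all $m,t\ge2$ and for each sign,
\begin{equation}
E_t^\pm\asymp\begin{cases}
t^{-3}, & t\le m,\\[2pt]
m^{\alpha-1}\,t^{-\alpha-2}, & m\le t\le m^2,\\[2pt]
m^{3\alpha+3}\,t^{-2\alpha-4}, & t\ge m^2.
\end{cases}\label{eq:regimes}
\end{equation}
Throughout the paper, the constants implied by $\asymp$, $\lesssim$ and $\gtrsim$ depend only on $\alpha$, so (\ref{eq:regimes}) is a statement about equal or nearly equal subsystems. Our upper bounds use only the mean traces. Both theorems therefore also hold for the larger class of all ensembles that reproduce the first $t-1$ terms of (\ref{eq:lubkin}).

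The closest earlier work is that of Liu, Lloyd, Zhu and Zhu \cite{LLZZ1,LLZZ2}. They showed that the mean R\'enyi entropy of order $t$ of a $t$-design is within a constant of $\ln m$, and that designs of order $\ln m$ achieve this for all R\'enyi entropies. They also constructed `gap' $2$-designs, whose higher R\'enyi entropies are far from maximal, and left the case $t>2$ open. Corollary \ref{cor:gap} settles this for state designs. Low \cite{Low} and Cotler, Hunter-Jones and Ranard \cite{CHR} bounded the probability that a state drawn from a design has unusually small entropy. At $m=n$, all of these results locate the von Neumann entropy only to within a constant, which is the size of Page's correction itself. We know of no earlier determination of the order of $E_t^\pm$.

Several of our tools are borrowed. The extremal property of Gaussian quadrature goes back to Chebyshev and Markov \cite{KS}, and the dependence of a single state's entropy on its first few traces is studied in \cite{BS,Zyc,Fannes}. Ensembles with matching moments and different entropies are the standard source of lower bounds in entropy estimation \cite{WY,FOW}. Shifting the constant term of a polynomial is a familiar way to preserve the power sums of its roots (see for example \cite{Zeng}). In those applications both ensembles may be chosen freely. Here one of them must be the Haar ensemble, and all of its joint moments up to order $t$ must be matched exactly.

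\section{Preliminaries}

We write $p=(p_1,\ldots,p_m)$ for the spectrum of $\hat\rho$, and $S(p)=-\sum p_i\ln p_i$. Angle brackets always denote Haar means. The Haar spectrum has density \cite{LP,Page}
\begin{equation}
\frac1{\Lambda_{m,n}}\prod_{i<j}(p_i-p_j)^2\prod_ip_i^\alpha,\qquad\Lambda_{m,n}=\frac{m!}{\Gamma(mn)}\prod_{j=0}^{m-1}j!\,(j+\alpha)!,\label{eq:density}
\end{equation}
with respect to $dp_1\cdots dp_{m-1}$. We begin by reducing the problem to one about spectra.

\begin{lem}\label{lem:spectral}
A random probability vector is, up to ordering, the spectrum of some $t$-design if and only if every symmetric polynomial of degree at most $t$ in its entries has its Haar mean. In particular, this holds for any measurable modification of the Haar spectrum that preserves $\sum p_i^r$ for $1\le r\le t$.
\end{lem}

\begin{proof}
Such a polynomial is a combination of products of traces $\Tr[\hat\rho^r]$ of total degree at most $t$. Each product is a linear function of $(|x\rangle\langle x|)^{\otimes t}$, so the condition is necessary.

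Conversely, given $p$, let $|x\rangle=(U\otimes V)\sum_i\sqrt{p_i}\,|i\rangle|i\rangle$ with $U$ and $V$ independent Haar unitaries. The mean over $U$ and $V$ of any entry of $(|x\rangle\langle x|)^{\otimes t}$ is a polynomial of degree at most $2t$ in the $\sqrt{p_i}$. It is invariant under permutations and sign changes of these variables, because local unitaries implement both. It is therefore a symmetric polynomial of degree at most $t$ in $p$. The Haar measure itself arises from the Haar spectrum by this construction, so the condition is sufficient.
\end{proof}

Designs in our sense need not be finite, but this costs nothing. By the averaging theorem of Seymour and Zaslavsky \cite{SZ}, applied to a mixture of an extremal design with the Haar measure, every value strictly between $S_t^-$ and $S_t^+$ is the mean entropy of a finite, equally weighted $t$-design.

Entropies will be compared by means of the following identity.

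\begin{lem}\label{lem:integral}
If $\sigma$ is a finite signed measure of compact support in $[0,\infty)$ that annihilates $1$ and $x$, then
\[
\int x\ln x\,d\sigma(x)=\int_0^\infty s\int\frac{d\sigma(x)}{x+s}\,ds .
\]
\end{lem}

\begin{proof}
We have $x\ln x=\int_0^\infty\bigl(\frac{x}{1+s}-1+\frac{s}{x+s}\bigr)ds$. For each $x$ the integrand has constant sign, so Fubini's theorem applies.
\end{proof}

Next we need to know how the Haar eigenvalues are distributed. Let $T$ be a Gamma variable of shape $mn$ and scale $1$, independent of $p$. The numbers $w_i=Tp_i$ form the Laguerre unitary ensemble \cite{Page}, a determinantal process whose kernel is a projection \cite{Forrester}. If $R(w)$ is its one-point density, its two-point density is therefore at most $R(w)R(w')$. Also, the number $X$ of points in an interval is a sum of independent Bernoulli variables, so that
\begin{equation}
\Pr\bigl(X\le\tfrac12\langle X\rangle\bigr)\le e^{-\langle X\rangle/8}.\label{eq:chernoff}
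\end{equation}
We will use two estimates of a classical type, which are proved in Appendix 2:
\begin{equation}
R(w)\le m(mw)^\alpha\quad(w>0),\qquad R(w)\asymp\sqrt{m/w}\quad\Bigl(\frac{(\alpha+1)^2}{m}\le w\le m\Bigr).\label{eq:R}
\end{equation}
Let $\mu$ be the mean counting measure of the $p_i$, so that $\int f\,d\mu=\langle\Tr f(\hat\rho)\rangle$, and put
\begin{equation}
A=\frac{m+n+t}{mn+t},\qquad\delta=\frac A{t^2},\qquad M(\xi)=\min(\xi^{1/2},\xi^{\alpha+1}).\label{eq:scales}
\end{equation}
Note that $1/m\le A\le1$.

\begin{lem}\label{lem:mu}
We have $\mu([0,y])\lesssim M(m^3y)$ for all $y>0$, and $\int x^r\,d\mu\le m(2A)^r$ for integers $1\le r\le t$.
\end{lem}

\begin{proof}
From (\ref{eq:R}) and $\int R=m$ we get $\int_0^yR\lesssim M(my)$ for all $y>0$. Since $T$ is independent of $p$ and $\Pr(T\le2mn)\ge\frac12$, we have $\frac12\mu([0,y])\le\int_0^{2mny}R$. This gives the first claim.

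For the second we use Dyer's formula \cite[Corollary 1]{Dyer},
\[
\langle\Tr[\hat\rho^r]\rangle=\frac{r!}{(mn)_r}\sum_{k=0}^{r-1}\binom{r-1}{k}\binom{m}{k+1}\binom{n+r-k-1}{n-1},
\]
where $(\cdot)_r$ is the rising factorial. The three binomial coefficients are at most $2^r$, $m\binom{m-1}{k}$ and $\binom{n+r}{r-k}$ respectively. Vandermonde's identity then bounds the mean trace by $m2^r(m+n)_r/(mn)_r$. Finally, $(m+n+j)/(mn+j)\le A$ for $j\le t$, because $m+n\le mn$.
\end{proof}

\section{Example case: $m=2$}

It is helpful to look first at a single qubit, where Lubkin's series converges and our problem has one variable. Write $p=\frac12(1+z,1-z)$. The Haar density of $z\in[-1,1]$ is proportional to $z^2(1-z^2)^{n-2}$, and
\[
S=\ln2-f(z),\qquad f(z)=\sum_{j\ge1}\frac{z^{2j}}{2j(2j-1)}.
\]
Let $k=\lfloor t/2\rfloor\ge1$. By Lemma \ref{lem:spectral}, $t$-designs correspond to the even laws of $z$ that have the Haar moments up to order $2k+1$. Two such laws are the Gauss rule with $k+1$ nodes, and the Lobatto rule with $k$ interior nodes together with $\pm1$.

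Since $f^{(2k+2)}>0$ on $(-1,1)$, the polynomial of degree at most $2k+1$ that is tangent to $f$ at the Gauss nodes lies below $f$. The one that is tangent at the interior Lobatto nodes and agrees with $f$ at $\pm1$ lies above $f$. Hence the Gauss rule attains $S_t^+$ and the Lobatto rule attains $S_t^-$.

For $n=t=2$, the first rule has $z^2=3/5$, and the second is a mixture of maximally entangled and product states. This gives
\[
S_2^-=\tfrac25\ln2\approx0.277,\qquad\langle S_{2,2}\rangle=\tfrac13,\qquad S_2^+\approx0.352 .
\]
For $n=2$ and large $t$, the sum of the terms $r<t$ of (\ref{eq:lubkin}) has error
\[
\sum_{j>k}\frac{3}{2j(2j-1)(2j+3)}\sim\frac3{4t^2},
\]
whereas by (\ref{eq:regimes}) those terms fix the entropy to order $t^{-4}$. So even when the series converges, summing it discards information.

\section{Fixed order in large dimensions}

Let $\lambda$ be a probability measure with compact, infinite support in $[0,\infty)$. For each $j\ge1$ there is a unique probability measure $Q_j\lambda$ that has the same moments up to order $j$ and consists of $\lceil j/2\rceil$ positive atoms, together with an atom at zero when $j$ is even \cite{KS}. It is the Gauss rule for odd $j$ and the Radau rule for even $j$, and it depends continuously on those moments. We define
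\[
D_j(\lambda)=\int x\ln x\,dQ_j\lambda .
\]

\begin{lem}\label{lem:quad}
If $\lambda'$ is a probability measure of compact support in $[0,\infty)$ with the same moments as $\lambda$ up to order $j$, then $\int x\ln x\,d\lambda'$ is at least $D_j(\lambda)$ for odd $j$, and at most $D_j(\lambda)$ for even $j$. Also, $\int x^{j+1}d(\lambda-Q_j\lambda)>0$.
\end{lem}

\begin{proof}
Let $\omega$ be the monic polynomial of degree $j+1$ with a double zero at each positive atom, and a simple zero at $0$ if $j$ is even. It is nonnegative on $[0,\infty)$. As $(1-\omega(x)/\omega(-s))/(x+s)$ is a polynomial of degree $j$ in $x$,
\[
\int\frac{d(\lambda'-Q_j\lambda)}{x+s}=\frac1{\omega(-s)}\int\frac{\omega\,d\lambda'}{x+s}.
\]
The sign of $\omega(-s)$ is $(-1)^{j+1}$, so Lemma \ref{lem:integral} gives the first claim. The integral in the second claim equals $\int\omega\,d\lambda$.
\end{proof}

When $m\to\infty$ and $m/n\to c\in(0,1]$, each $m^{r-1}\Tr[\hat\rho^r]$ converges, both in probability and in expectation, to the $r$th moment of the Marchenko--Pastur law \cite{Nechita}
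\[
d\lambda_c(x)=\frac{\sqrt{(4c-(x-1-c)^2)_+}}{2\pi cx}\,dx .
\]
We abbreviate $D_j(\lambda_c)$ to $D_j(c)$. In Appendix 1 we show that
\begin{align}
D_j(c)&=\frac c2+\frac12\int_0^c\frac{(1-u)^2u^{j/2-1}}{1-u^{j/2+1}}\,du&&(j\text{ even}),\label{eq:Deven}\\
D_j(1)&=\frac12+\sum_{l=1}^\infty\frac{8(-1)^{jl}}{(j+2)l\,[(j+2)^2l^2-4]}&&(j\ge1).\label{eq:Done}
\end{align}

\begin{thm}\label{thm:fixed}
Fix $t\ge2$, and let $j_{\rm o}$ and $j_{\rm e}$ be the odd and even members of $\{t-1,t\}$. If $m\to\infty$ with $m\le n$ and $m/n\to c\in(0,1]$, then
\[
\ln m-S_t^+\to D_{j_{\rm o}}(c),\qquad\ln m-S_t^-\to D_{j_{\rm e}}(c).
\]
\end{thm}

\begin{proof}
For a $t$-design, let $\lambda'$ be the law of $mp_i$ with $i$ chosen uniformly, and let $\lambda$ be the same law for the Haar measure. The mean of $\ln m-S$ is $\int x\ln x\,d\lambda'$. By Lemma \ref{lem:quad} it lies between $D_{j_{\rm o}}(\lambda)$ and $D_{j_{\rm e}}(\lambda)$, and these converge to the stated limits. It remains to approach each limit with exact designs.

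Fix $j\in\{t-1,t\}$ and $0<\epsilon<1$. Let $\xi_1,\ldots,\xi_t$ be the distinct positive atoms of $Q_{2t-1}\lambda_c$, with weights $\pi_1,\ldots,\pi_t$, and put
\[
a=(1-\epsilon)\int x^t\,d(\lambda_c-Q_j\lambda_c).
\]
Thus $a=0$ if $j=t$, and $a>0$ if $j=t-1$. For $z\in\mathbb R^t$ near $\xi$, form a list of $m$ nonnegative numbers as follows:
\begin{enumerate}
\item one copy of $(am)^{1/t}$;
\item for each atom of $Q_j\lambda_c$, of weight $\pi$ say, $\lfloor(1-\epsilon)(m-1)\pi\rfloor$ copies of its position;
\item for each $i\le t$, $\lfloor\epsilon(m-1)\pi_i\rfloor$ copies of $z_i$;
\item zeros in the remaining places.
\end{enumerate}
Let $\Theta_m(z)\in\mathbb R^t$ consist of the first $t$ power sums of this list, divided by $m$. The polynomial maps $\Theta_m$ converge, with their derivatives, to a map $\Theta$. By the choice of $a$, the vector $\Theta(\xi)$ consists of the first $t$ moments of $\lambda_c$. The Jacobian matrix $(\epsilon r\pi_i\xi_i^{r-1})_{r,i}$ of $\Theta$ at $\xi$ is invertible. By the inverse function theorem there are a neighbourhood $V$ of $\Theta(\xi)$ and a constant $C$ such that, for all large $m$, the equation $\Theta_m(z)=v$ has a positive solution that depends continuously on $v\in V$ and satisfies $|z-\xi|\le C|v-\Theta_m(\xi)|$.

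Now draw a Haar spectrum $p$, and let $v=(m^{r-1}\sum_ip_i^r)_{r\le t}$. If $v\in V$, replace $p$ by the corresponding list divided by $m$. Otherwise leave it alone. The result $p'$ has the same first $t$ power sums as $p$, so it is the spectrum of a $t$-design by Lemma \ref{lem:spectral}.

Since $v\to\Theta(\xi)$ in probability, the replacement is made with probability tending to one, and $z\to\xi$ in probability. The first entry of the list contributes $\mathcal O(m^{1/t-1}\ln m)=o(1)$ to $\ln m-S(p')$. Hence
\[
\ln m-S(p')\to(1-\epsilon)D_j(c)+\epsilon D_{2t-1}(c)
\]
in probability. These variables are uniformly integrable, because $0\le\ln m-S(p')\le\ln(m\sum p_i^2)$ and $\langle m\sum p_i^2\rangle=m(m+n)/(mn+1)\le2$. Their means therefore have the same limit, and we let $\epsilon\to0$.
\end{proof}

Page's formula gives $\ln m-\langle S_{m,n}\rangle\to c/2$, so (\ref{eq:zeta}) follows from (\ref{eq:Done}) and $\sum_l(-1)^ll^{-3}=-\frac34\zeta(3)$. The first four values of $D_j(1)$ are
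\[
0,\qquad\ln2\approx0.693,\qquad\frac2{\sqrt5}\ln\frac{1+\sqrt5}2\approx0.430,\qquad\frac12\ln3\approx0.549 .
\]
For example, at a large balanced cut a $4$-design can replace Page's correction $\frac12$ by any number between the last two of these, and by no other.

The same construction answers the question from \cite{LLZZ1}.

\begin{cor}\label{cor:gap}
In the setting of Theorem \ref{thm:fixed}, fix a real $q>t$. The smallest mean of the R\'enyi entropy $S^{(q)}=(1-q)^{-1}\ln\Tr[\hat\rho^q]$ over all $t$-designs is
\[
\Bigl(1-\frac{q-t}{t(q-1)}+o(1)\Bigr)\ln m .
\]
One sequence of $t$-designs attains this for all $q>t$.
\end{cor}

\begin{proof}
The coefficient equals $q(t-1)/(t(q-1))$. Take $j=t-1$ and $\epsilon=\frac12$ above. With probability tending to one the largest eigenvalue is at least $a^{1/t}m^{1/t-1}$, and $S^{(q)}\le\ln m$ always. This gives the upper bound. For the lower bound, $\|p\|_q\le\|p\|_t$ implies that $S^{(q)}\ge-\frac{q}{t(q-1)}\ln\Tr[\hat\rho^t]$. Now apply Jensen's inequality and $\langle\Tr[\hat\rho^t]\rangle=\mathcal O(m^{1-t})$.
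\end{proof}

\section{General order}

We now let $t$ be arbitrary. Lemma \ref{lem:mu} suggests that polynomials of degree $t$ see the spectrum as confined to an interval of length about $A$. Near zero they can then resolve distances of about $\delta=A/t^2$. There are about $M(m^3\delta)$ eigenvalues below $\delta$, and each should leave an uncertainty of order $\delta$ in the entropy. The next three lemmas prove that this prediction is right.

\begin{lem}\label{lem:upper}
For all $t\ge2$, $E_t^\pm\lesssim\delta M(m^3\delta)$.
\end{lem}

\begin{proof}
Put $a=\alpha+1$. Since $A\ge1/m$, we have $M(m^3\delta)\ge mt^{-2a}$. If $t<2a$, this gives $\delta M(m^3\delta)\gtrsim1$, while $E_t^\pm\le\ln2$ by the purity bound used in the proof of Theorem \ref{thm:fixed} and Jensen's inequality. So we may assume that $t\ge2a$.

Let $\mu'$ be the mean counting measure of a $t$-design. Let $f$ be a nonconstant polynomial of degree at most $t/2$, with $f(0)=1$ and all zeros positive. The measure $\mu'-\mu$ annihilates the polynomial $(1-f(x)^2/f(-s)^2)/(x+s)$, so
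\[
\Bigl|s\int\frac{d(\mu'-\mu)}{x+s}\Bigr|=\frac1{f(-s)^2}\Bigl|\int\frac{sf^2}{x+s}\,d\mu'-\int\frac{sf^2}{x+s}\,d\mu\Bigr|\le\frac{\int f^2\,d\mu}{f(-s)^2}.
\]
The last step holds because both integrals lie between $0$ and $\int f^2d\mu'=\int f^2d\mu$. As $f(-s)\ge1+|f'(0)|s$, Lemma \ref{lem:integral} gives
\begin{equation}
E_t^\pm\le\frac1{|f'(0)|}\int f^2\,d\mu .\label{eq:test}
\end{equation}

Let $k=1+\lfloor t/(2a)\rfloor$, so that $k\ge2$ and $k\asymp t$, and define the Fej\'er polynomial $F$ by
\[
F(\sin^2\theta)=\Bigl(\frac{\sin k\theta}{k\sin\theta}\Bigr)^2 .
\]
It has degree $k-1$, its zeros lie in $(0,1]$, its leading coefficient is $\pm4^{k-1}/k^2$, and $F'(0)=-(k^2-1)/3$. Thus $|F(y)|\le\min(1,1/(k^2y))$ on $[0,1]$, and $|F(y)|\le(4y)^{k-1}/k^2$ for $y\ge1$.

Take $f(x)=F(x/(8A))^a$, so that $|f'(0)|\asymp1/\delta$. By a dyadic decomposition and Lemma \ref{lem:mu},
\[
\int_{x\le8A}f^2\,d\mu\lesssim\sum_{i\ge0}2^{-2ai}\mu([0,2^i\delta])\lesssim\sum_{i\ge0}2^{-ai}M(m^3\delta)\lesssim M(m^3\delta).
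\]
With $r=2a(k-1)\le t$, the same lemma gives
\[
\int_{x>8A}f^2\,d\mu\le k^{-4a}\int\Bigl(\frac x{2A}\Bigr)^rd\mu\le mk^{-4a}\lesssim M(m^3\delta).
\]
Substituting these into (\ref{eq:test}) completes the proof.
\end{proof}

For the lower bound we need two different constructions. When $t\ge m$ it is enough to multiply the Haar measure by a bounded density. We use two inequalities for Jacobi polynomials \cite[Theorem 5.1 and (4.8)]{KKT}. For nonnegative integers $N,a,b$ and $0\le x\le1$,
\begin{align}
(1-x)^{b/2}\,|P_N^{(a,b)}(1-2x)|&\le\binom{N+a}{N},\label{eq:J1}\\
x^{a/2}(1-x)^{b/2}\,|P_N^{(a,b)}(1-2x)|&\le\Bigl(\frac{(N+a)!\,(N+b)!}{N!\,(N+a+b)!}\Bigr)^{1/2}.\label{eq:J2}
\end{align}

\begin{lem}\label{lem:high}
For $t\ge m$, $E_t^\pm\gtrsim m^{3\alpha+3}\delta^{\alpha+2}$.
\end{lem}

\begin{proof}
We first separate one eigenvalue from the rest. Write $p=(x,(1-x)y)$, where $y$ is a probability vector of length $m-1$. By (\ref{eq:density}), the law of $(x,y)$ is
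\begin{equation}
\frac\gamma m\,x^\alpha(1-x)^\beta\,\Pi_y(x)^2\,dx\,d\nu(y),\qquad\Pi_y(x)=\prod_{j=1}^{m-1}\Bigl(1-x-\frac x{y_j}\Bigr).\label{eq:split}
\end{equation}
Here $\beta=mn-m-n$, $\nu$ is the law of the Haar spectrum in dimensions $(m-1,n+1)$, and
\[
\gamma=\frac{m\Lambda_{m-1,n+1}}{\Lambda_{m,n}}=\frac1{\alpha!}\binom n{\alpha+1}\frac{\Gamma(mn)}{\Gamma(mn-\alpha-1)}\asymp m^{3\alpha+3}.
\]
The inverse of a complex Wishart matrix with dimensions $m'<n'$ has mean trace $m'/(n'-m')$. Removing the independent Gamma factor gives
\[
\int\sum_j\frac1{y_j}\,d\nu=\frac{(m-1)\,[(m-1)(n+1)-1]}{\alpha+2}\le\frac{m^2n}2 .
\]
The set $G=\{y:\sum1/y_j\le m^2n\}$ therefore has $\nu(G)\ge\frac12$.

Next we build a function of $x$ that is concentrated near zero and annihilates polynomials. Let $K$ be the even member of $\{t+2m-1,t+2m\}$, and let $b=2mn$. Since $t\ge m$, we have $K(K+b)\asymp1/\delta$ and $m^2n\delta\lesssim1$. For $x\ge0$ put
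\[
\Psi(x)=\frac{\alpha!}{(K+\alpha)!}\,x^{K+\alpha}(1-x)_+^{K+b},\qquad\Phi(x)=\int_2^4(1-|\tau-3|)\,\tau^{-K}\Psi(\tau x)\,d\tau,
\]
and let $\sigma=\Phi^{(K)}$. The function $\Phi$ is nonnegative and supported in $[0,\frac12]$, and its derivatives of order less than $K$ vanish at both ends. Integration by parts shows that $\sigma(x)\,dx$ annihilates polynomials of degree less than $K$, and that
\begin{equation}
\int\frac{\sigma(x)}{|x-z|}\,dx=K!\int\frac{\Phi(x)}{|x-z|^{K+1}}\,dx>0\qquad\bigl(z\in\mathbb R\setminus[0,\tfrac12]\bigr).\label{eq:positive}
\end{equation}

By Rodrigues' formula, on $[0,1]$ we have
\begin{align*}
\Psi^{(K)}(x)&=\binom{K+\alpha}{K}^{-1}x^\alpha(1-x)^bP_K^{(\alpha,b)}(1-2x),\\
\Psi^{(K-2)}(x)&=\frac{\alpha!\,(K-2)!}{(K+\alpha)!}\,x^{\alpha+2}(1-x)^{b+2}P_{K-2}^{(\alpha+2,b+2)}(1-2x).
\end{align*}
For the second polynomial, the right side of (\ref{eq:J2}) is at most $((K+\alpha)/(K+b))^{\alpha/2+1}$. As $b/2\ge\beta$, inequalities (\ref{eq:J1}) and (\ref{eq:J2}) give
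\[
|\Psi^{(K)}(x)|\le x^\alpha(1-x)^\beta,\qquad|\Psi^{(K-2)}(x)|\lesssim x^{\alpha+2}(1-x)^\beta(\delta/x)^{\alpha/2+1}.
\]
We also have
\[
\sigma(x)=\int_2^4(1-|\tau-3|)\Psi^{(K)}(\tau x)\,d\tau=\frac{\Psi^{(K-2)}(2x)-2\Psi^{(K-2)}(3x)+\Psi^{(K-2)}(4x)}{x^2}.
\]
Using the first form for $x\le\delta$ and the second for $x>\delta$, we can write $\sigma(x)=x^\alpha(1-x)^\beta g(x)$, where $g$ is supported in $[0,\frac12]$ and $|g(x)|\lesssim\min(1,\delta/x)$.

Now define the symmetric function
\[
H(p)=\sum_{i=1}^mg(p_i)\,\mathbf 1_G\Bigl(\frac{(p_j)_{j\ne i}}{1-p_i}\Bigr).
\]
If its $i$th term is nonzero, then $p_i\le\frac12$ and $\sum_{j\ne i}1/p_j\le2m^2n$, so that $\sum_j|g(p_j)|\lesssim1+2m^2n\delta$. Hence $|H|\le C_0$ for a constant $C_0$ depending only on $\alpha$. By (\ref{eq:split}), every bounded symmetric function $F$ satisfies
\[
\langle HF\rangle=\gamma\int_Gd\nu(y)\int F(x,(1-x)y)\,\Pi_y(x)^2\sigma(x)\,dx .
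\]
This vanishes when $F$ is a polynomial of degree at most $t$, since $t+2m-2<K$. By Lemma \ref{lem:spectral}, both densities $1\pm H/C_0$ define $t$-designs. It follows that $E_t^\pm\ge|\langle HS\rangle|/C_0$.

Finally, $S(x,(1-x)y)=h(x)+(1-x)S(y)$, where $h(x)=-x\ln x-(1-x)\ln(1-x)$, and the linear term contributes nothing. We apply Lemma \ref{lem:integral} in the variables $x$ and $1-x$. In an integral of $\Pi_y(x)^2\sigma(x)/(x-z)$, we may replace $\Pi_y(x)^2$ by $\Pi_y(z)^2$, because $\sigma$ annihilates the difference quotient. Thus
\[
-\int h\,\Pi_y^2\,\sigma\,dx=\int_0^\infty s\Bigl[\Pi_y(-s)^2\int\frac{\sigma(x)\,dx}{x+s}+\Pi_y(1+s)^2\int\frac{\sigma(x)\,dx}{1+s-x}\Bigr]ds .
\]
Both inner integrals are positive by (\ref{eq:positive}), and $\Pi_y(-s)\ge1$. The right side is therefore at least
\begin{align*}
K!\int_0^\infty s\int\frac{\Phi(x)\,dx}{(x+s)^{K+1}}\,ds&=(K-2)!\int\Phi(x)\,x^{1-K}dx\\
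&\ge\frac{\alpha!\,(K-2)!}{16\,(K+\alpha)!}\int_0^1x^{\alpha+1}(1-x)^{K+b}dx\asymp\delta^{\alpha+2},
\end{align*}
uniformly in $y$. Hence $-\langle HS\rangle\gtrsim\gamma\delta^{\alpha+2}$, as required.
\end{proof}

When $t$ is much smaller than $m$, we move the eigenvalues instead of reweighting them. We will find about $m/t$ disjoint groups of about $t$ eigenvalues each, and shift the constant term of each group's characteristic polynomial. The groups must be chosen so that the roots stay real and positive. Put
\[
I_r=[r^2,r^2+r],\qquad k_r=2r+\lfloor\sqrt r\rfloor\le3r .
\]
Call a set \emph{$(N,\eta)$-regular} if it consists of $k_r$ points of $I_r$, at mutual distances at least $\eta r^{-3}$, for each $1\le r\le N$. Lemma \ref{lem:regular} in Appendix 3 shows that the squares $y$ of the points of such a set can be moved so as to raise or lower $-\sum y\ln y$ by at least $\kappa(\eta)>0$, independently of $N$. The move preserves all power sums of order less than the number of points.

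\begin{lem}\label{lem:low}
For $2\le t\le m$, $E_t^\pm\gtrsim t^{-3}$.
\end{lem}

\begin{proof}
Put $\ell=m/(8t)$, and let $\ell_0\ge\alpha+1$ be a large constant depending only on $\alpha$. If $\ell<\ell_0$, then Lemma \ref{lem:high} gives $E_t^\pm\ge E_m^\pm\gtrsim m^{-3}\gtrsim t^{-3}$. So we assume that $\ell\ge\ell_0$.

Let $N=\lceil\sqrt t\rceil$, so that $I_1,\ldots,I_N\subset[1,8t]$ and $\sum_{r\le N}k_r>t$. Rescale the Laguerre points to $u_i=\sqrt{mw_i}/\ell$. By (\ref{eq:R}), their one-point density on $[1,8t]$ lies between $C_1\ell$ and $C_2\ell$, for positive constants depending only on $\alpha$. Set $d=\lfloor C_1\ell/6\rfloor$, which is $\asymp\ell$ when $\ell_0$ is large. We exclude three events.
\begin{enumerate}
\item Some $I_r$ with $r\le N$ contains fewer than $dk_r$ points. As $dk_r\le C_1\ell r/2$, inequality (\ref{eq:chernoff}) bounds the probability by $\sum_re^{-C_1\ell r/8}$. This is at most $\frac18$ when $\ell_0$ is large.
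\item Some $I_r$ with $r\le N$ contains $d+1$ points within an interval of length $\eta r^{-3}$. It would then contain at least $d(d+1)$ ordered pairs at distance at most $\eta r^{-3}$, whereas the mean number of such pairs is at most $2(C_2\ell)^2\eta r^{-2}$. By Markov's inequality and summation over $r$, the probability is $\lesssim\eta$. We fix $\eta\in(0,1]$, depending only on $\alpha$, to make it at most $\frac18$.
\item $T>2mn$. This has probability at most $\frac12$.
\end{enumerate}

With probability at least $\frac14$ none of these occurs. In that case take the lowest $dk_r$ points of each $I_r$ and deal them, in increasing order, cyclically into $d$ groups. Each group is $(N,\eta)$-regular. Apply Lemma \ref{lem:regular} to every group, always in the same direction. Since $w_i=(\ell^2/m)u_i^2$, this preserves $\sum w_i^r$ for $1\le r\le t$, and in particular it preserves $T$. It changes $-\sum w_i\ln w_i$ by at least $d\kappa\ell^2/m$. The entropy $S=\ln T-T^{-1}\sum w_i\ln w_i$ therefore moves in the chosen direction by at least
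\[
\frac{d\kappa\ell^2}{2m^2n}\asymp\frac{\ell^3}{m^3}\asymp t^{-3}.
\]
On the excluded events we leave the spectrum unchanged. By Lemma \ref{lem:spectral} the result is the spectrum of a $t$-design.
\end{proof}

We can now put the pieces together.

\begin{thm}\label{thm:main}
Let $2\le m\le n$ and $t\ge2$. With $\delta$ and $M$ as in (\ref{eq:scales}),
\[
E_t^+\asymp E_t^-\asymp\delta\,M(m^3\delta),
\]
where the implied constants depend only on $\alpha=n-m$. Equivalently, (\ref{eq:regimes}) holds.
\end{thm}

\begin{proof}
The upper bound is Lemma \ref{lem:upper}. For $t\le m$ we have $\delta\asymp1/(mt^2)$ and $M(m^3\delta)\asymp m/t$, so the lower bound is Lemma \ref{lem:low}. For $t\ge m$ we have $m^3\delta\lesssim1$, so $\delta M(m^3\delta)\asymp m^{3\alpha+3}\delta^{\alpha+2}$ and the lower bound is Lemma \ref{lem:high}. The last two lines of (\ref{eq:regimes}) follow because $\delta\asymp1/(m^2t)$ for $m\le t\le m^2$, and $\delta\asymp t^{-2}$ for $t\ge m^2$.
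\end{proof}

\section{Discussion and Conclusions}

Although Lubkin's series diverges for $m>2$, its first $t-1$ terms confine the mean entropy to an interval that shrinks as $t$ grows. For bounded $n-m$ we have found the length of that interval up to a constant factor. Knowing all the other moments of the state up to order $t$ shortens it by at most a constant factor, and in the limit of Theorem \ref{thm:fixed} it does not shorten it at all.

This puts Dyer's observation about Lubkin's approximation in context. At $m=n$, stopping the series at $r=1$ gives the Haar mean to within $\mathcal O(m^{-2})$. Yet for large $m$ that term alone allows any correction to $\ln m$ between $0$ and $\ln2$. By Theorem \ref{thm:main}, of order $m^{2/3}$ terms are necessary and sufficient to force an accuracy of order $m^{-2}$. The success of the approximation is thus a special property of the Haar measure. Similarly, the designs of order $\ln m$ considered in \cite{LLZZ1} can still miss Page's value by an amount of order $(\ln m)^{-3}$.

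Two questions remain open. We have not found the order of $E_t^\pm$ when $t$ and $n-m$ both grow with $m$. Nor have we shown that the constants in (\ref{eq:zeta}) remain valid throughout the range $1\ll t\ll m$.

\section*{Appendix 1: Evaluation of the quadrature bounds}

Consider the continuous even function
\[
W_c(\theta)=(1-\cos2\theta)\ln|1-\sqrt c\,e^{i\theta}|^2 .
\]
The logarithm has Fourier coefficients $-c^{|k|/2}/|k|$ for $k\ne0$, and mean zero. The Fourier coefficients of $W_c$ therefore satisfy $a_0=c/2$ and, for $k\ge3$,
\[
a_k=\frac{c^{k/2-1}}{2(k-2)}-\frac{c^{k/2}}k+\frac{c^{k/2+1}}{2(k+2)}=\frac14\int_0^c(1-u)^2u^{k/2-2}\,du .
\]
When $c=1$ this is $4/(k(k^2-4))$, so the Fourier series converges absolutely for all $c\le1$.

Let $j$ be even. The measure $x\,dQ_j\lambda_c$ has $j/2$ atoms and shares its moments up to order $j-1$ with the semicircle law $x\,d\lambda_c$. It is therefore the Gauss--Chebyshev rule, with nodes $|1-\sqrt c\,e^{i\theta}|^2$ and weights $\frac4{j+2}\sin^2\theta$ at $\theta=2\pi l/(j+2)$, $1\le l\le j/2$. Hence $D_j(c)$ is the average of $W_c$ over the $j+2$ multiples of $2\pi/(j+2)$. This average is $a_0+2\sum_{l\ge1}a_{(j+2)l}$, and summing the geometric series gives (\ref{eq:Deven}).

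Now let $c=1$, with $j$ arbitrary. The $r$th moment of $\lambda_1$ is the $r$th Catalan number. For $r\le j$ it counts the closed walks of length $2r$ from an end of a path with $j+1$ vertices. By uniqueness, $Q_j\lambda_1$ is the spectral measure at that end of the squared adjacency matrix. So it puts mass $\frac2{j+2}\sin^2\vartheta$ at $4\cos^2\vartheta$ for each $\vartheta=\pi l/(j+2)$, $1\le l\le j+1$. With $\theta=\pi+2\vartheta$, we see that $D_j(1)$ is the average of $W_1$ over the same grid shifted by $\pi$. This is $a_0+2\sum_{l\ge1}(-1)^{jl}a_{(j+2)l}$, which is (\ref{eq:Done}).

\section*{Appendix 2: The Laguerre density}

Here we prove (\ref{eq:R}). We have $R=\sum_{j<m}\varphi_j^2$, where
\[
\varphi_j(w)=\Bigl[\frac1{\alpha!}\binom{j+\alpha}\alpha\Bigr]^{1/2}w^{\alpha/2}e^{-w/2}\,\frac{L_j^\alpha(w)}{L_j^\alpha(0)}
\]
are the orthonormal Laguerre functions. The first estimate follows from $\binom{j+\alpha}{\alpha}\le(j+1)^\alpha$ and the classical inequality $e^{-w/2}|L_j^\alpha(w)|\le L_j^\alpha(0)$ \cite[18.14.8]{DLMF}.

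Let $w_0=(\alpha+1)^2/m$. The zeros of $L_j^\alpha$ are positive and their reciprocals sum to $j/(\alpha+1)$. Hence $L_j^\alpha(w_0)/L_j^\alpha(0)\ge\frac12$ for $j\le m/(2\alpha+2)$. Summing over these $j$ gives $R(w_0)\gtrsim m$, and so $R(w_0)\asymp m$.

For $\varphi=\varphi_m$, the Christoffel--Darboux formula and Laguerre's equation read
\[
R=w\varphi'^2+mV\varphi^2,\qquad(w\varphi')'+(mV+\tfrac12)\varphi=0,\qquad V=1-\frac{(w-\alpha)^2}{4mw}.
\]
Put $z=2\sqrt{mw}$ and $\psi=\sqrt z\,\varphi$. With dots for derivatives in $z$, these become
\[
\frac{zR}m=\Bigl(\dot\psi-\frac\psi{2z}\Bigr)^2+V\psi^2,\qquad\ddot\psi+\tilde V\psi=0,
\]
where
\[
V=1+\frac\alpha{2m}-\frac{z^2}{16m^2}-\frac{\alpha^2}{z^2},\qquad\tilde V=V+\frac1{2m}+\frac1{4z^2}.
\]
The range $w_0\le w\le m$ is $2(\alpha+1)\le z\le2m$. On it, $\frac12\le V\le\tilde V\lesssim1$, and the total variation of $\tilde V$ is $\lesssim1$. The energy $\mathcal E=\dot\psi^2+\tilde V\psi^2$ therefore satisfies $\mathcal E\asymp zR/m$ and $|\dot{\mathcal E}|\le2|d\tilde V/dz|\,\mathcal E$. So $\mathcal E$ stays comparable to its initial value, which is $\asymp1$. This gives $R\asymp m/z\asymp\sqrt{m/w}$.

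\section*{Appendix 3: Moving the points of a regular set}

The term $\lfloor\sqrt r\rfloor$ in $k_r$ makes a regular set slightly denser near the origin than far from it. As in the theory of canonical products \cite{Levinson}, this forces the associated polynomial to oscillate with large amplitude, wherever the points lie within their blocks.

\begin{lem}\label{lem:regular}
For each $\eta\in(0,1]$ there is a $\kappa>0$ with the following property. Let $U$ be $(N,\eta)$-regular, for any $N\ge1$. Then the numbers $y=u^2$, $u\in U$, can be replaced by $|U|$ positive numbers with the same power sums of orders $1,\ldots,|U|-1$, in such a way that $-\sum y\ln y$ increases by at least $\kappa$. The same is true with `decreases' in place of `increases'.
\end{lem}

\begin{proof}
Let $P(y)=\prod_{u\in U}(1-y/u^2)$. We first show that there is an $\epsilon\in(0,\frac12]$, depending only on $\eta$, such that
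\begin{equation}
|P(v^2)|\ge2\epsilon\quad\text{at every midpoint $v$ of consecutive points of $U$.}\label{eq:amplitude}
\end{equation}
All implied constants in this proof are absolute. Put $j=\lfloor\sqrt v\rfloor\in[1,N]$ and $\phi(u)=\ln|1-v^2/u^2|$, so that $\ln|P(v^2)|=\sum_{u\in U}\phi(u)$. We compare this sum with the integral of $\phi$ against $\omega(u)=1+\frac12u^{-1/4}$. The standard Mellin transform
\[
\int_0^\infty\phi(u)\,u^{a-1}du=\frac\pi a\cot\Bigl(\frac{\pi a}2\Bigr)v^a\qquad(0<a<2)
\]
gives $\int_0^\infty\phi\,\omega\,du=\frac{2\pi}3\cot(\frac{3\pi}8)\,v^{3/4}\ge\frac45j^{3/2}$. The block $B_r=[r^2,(r+1)^2]$ contains $I_r$, and $\int_{B_r}\omega=k_r+\mathcal O(1)$.

The blocks with $|r-j|\le1$ contain $\mathcal O(j)$ points of $U$. Each is at distance at least $\frac12\eta j^{-3}$ from $v$, so $|1-v^2/u^2|\ge|u-v|/u\gtrsim\eta j^{-5}$. Together they contribute at least $-\mathcal O(j\ln(2j/\eta))$ to the sum.

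On a block with $|r-j|\ge2$ we have $|u-v|\ge\frac12|r-j|(r+j)$, and so
\[
|\phi'(u)|=\frac{2v^2}{u\,|u^2-v^2|}\lesssim\frac{j^4}{r^2|r-j|(r+j)^3}.
\]
On such a block we also have $|\phi|\lesssim\ln(2j)$ if $r\le2j$, and $|\phi|\lesssim j^4/r^4$ if $r>2j$. For $r\le N$,
\[
\Bigl|\sum_{u\in U\cap I_r}\phi(u)-\int_{B_r}\phi\,\omega\Bigr|\lesssim r^2\sup_{B_r}|\phi'|+\sup_{B_r}|\phi|,
\]
and these errors sum to $\mathcal O(j\ln(2j))$.

It remains to bound from above the part of $\int_0^\infty\phi\,\omega$ not yet used. We have $\phi(u)\le\max(0,2\ln(v/u))$. The interval $(0,1)$ and the blocks with $|r-j|\le1$ therefore contribute at most $\mathcal O(j)$, and the range $u>(N+1)^2$ contributes at most zero. Altogether,
\[
\ln|P(v^2)|\ge\tfrac45j^{3/2}-\mathcal O\bigl(j\ln(2j/\eta)\bigr).
\]
The right side is bounded below uniformly in $j$ and $N$, which proves (\ref{eq:amplitude}).

By (\ref{eq:amplitude}), each of the polynomials $P\pm\epsilon$ has the same sign as $P$ at $0$, at the $|U|-1$ points $v^2$, and at $+\infty$. It therefore has $|U|$ positive roots $y'$. Only the constant coefficient has changed, so by Newton's identities the power sums of order less than $|U|$ are preserved. Moreover, $\prod(s+y')/\prod(s+y)=1\pm\epsilon/P(-s)$. Lemma \ref{lem:integral} and an integration by parts, whose boundary terms vanish because $|U|\ge3$, give
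\[
-\sum y'\ln y'+\sum y\ln y=\int_0^\infty\ln\Bigl(1\pm\frac\epsilon{P(-s)}\Bigr)ds .
\]
Since $\sum_{u\in U}u^{-2}\le3\zeta(3)<4$, we have $1\le P(-s)\le e^{4s}$. The integrand thus has the chosen sign and modulus at least $\frac12\epsilon e^{-4s}$. We may take $\kappa=\epsilon/8$.
\end{proof}

\end{document}
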